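# The Ergodicity and Convergence of Deterministic MCMC Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed variational flows (MixFlows) and deterministic MCMC replace the random transitions of a Markov chain by the iterates of one measure preserving map. Their convergence rests on the ergodicity of this map, which is usually assumed. We prove it. For any target and any irreducible kernel, adding an arbitrarily small frozen Brownian path to the refresh function makes the MixFlow map ergodic almost surely. With an $m$-dimensional pseudotime, the path can be replaced by a Gaussian field of smoothness up to $m/2$, and this threshold is sharp. Below the threshold, a spectral gap gives the Monte Carlo rate with dimension-free constants. On finite state spaces no perturbation is needed: the sampler of Murray and Elliott, driven by a constant, is ergodic for all constants outside a set of Hausdorff dimension at most $1/2$.

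## 1 Introduction

Probabilistic machine learning depends on computing with distributions that are known only up to normalisation. Markov chain Monte Carlo (MCMC) converges to the target but gives no density for its output. Variational inference gives independent samples and a density, but is usually biased.

MixFlows (Xu, Chen and Campbell, 2023) are designed to combine the advantages of both. They average the pushforwards of a reference distribution under the iterates of one invertible map that preserves the target. Such maps come from deterministic MCMC (Murray and Elliott, 2012; Neal, 2012), which keeps the uniform variates of a sampler in its state and shifts them modulo one instead of redrawing them.

These methods converge if the map is ergodic, and proving this has been an open problem. Murray and Elliott obtained ergodicity for shifts that contain fresh randomness. They observed that a constant shift works in experiments, and left such constrained shifts without a proof. Xu and Campbell (2025, Sections 2.1, 4.1 and 4.5) point out that general ergodic constructions are unavailable for continuous targets, and that ergodicity is typically assumed. To prove convergence without that assumption, they replace the single map by a cached sequence of independent random maps.

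We solve the problem with a single map. The contributions are as follows.

- Almost sure ergodicity of perturbed MixFlow maps on general state spaces, under a necessary and sufficient condition that every irreducible kernel satisfies (Section 5.1).
- The exact smoothness threshold for the perturbation (Section 5.2).
- Convergence at the Monte Carlo rate, and at nearly this rate with logarithmic storage (Sections 5.3 and 5.4).
- Ergodicity of constant shifts on finite spaces, with a sharp bound on the exceptional set. We also show that the discrete map of Diluvi et al. (2024) can fail for every shift, and we repair it (Section 6).

## 2 Background

### 2.1 Distances and Ergodicity

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi i t}$. Tori carry the uniform distribution. If $q$ has density $f$ with respect to $\nu$, then
$$D_{\rm TV}(q,\nu)=\tfrac12\|f-1\|_{L^1(\nu)},\qquad \chi^2(q\|\nu)=\|f-1\|^2_{L^2(\nu)}.$$
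The $\chi^2$ divergence bounds both the KL divergence and $4D_{\rm TV}^2$. A map that preserves $\nu$ is *ergodic* if its only invariant functions in $L^2(\nu)$ are constants.

The target $p$ is a probability measure on a standard Borel space $\mathcal X$. A Markov kernel $K$ is *irreducible* if, from every point, it reaches every set of positive $p$-measure with positive probability.

### 2.2 Markov Kernels as Measure Preserving Transformations

**Definition 1.** Let $\mu$ be the product of $p$ and the uniform distribution on $\mathbb T^D$. A *reparameterisation* of $K$ is an invertible $\mu$-preserving map $S$ of $\mathcal X\times\mathbb T^D$ such that, for uniform $v$, the first component of $S(x,v)$ has law $K(x,\cdot)$.

This form of a kernel appears in Murray and Elliott (2012), Neal (2012) and Zhang (2018, Definition 4.1). Exact Hamiltonian dynamics is an example, once each momentum coordinate is replaced by its CDF value. Murray and Elliott give reparameterisations of Gibbs, Metropolis–Hastings and slice samplers. Xu and Campbell (2025) give them for involutive kernels, including Metropolis-adjusted Hamiltonian and Langevin samplers. We assume no regularity of $S$ beyond measurability.

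### 2.3 Mixed Variational Flows

**Definition 2.** Given a *pseudotime* $u\in\mathbb T^m$, a step $\xi\in\mathbb T^m$ and a measurable *refresh function* $z:\mathcal X\times\mathbb T^m\to\mathbb R^D$, the MixFlow map is
$$T_z(x,v,u)=\big(S(x,\,v+z(x,u)),\;u+\xi\big).$$
It is invertible and preserves the product $\bar\mu$ of $\mu$ and the uniform distribution on $\mathbb T^m$.

Up to a cyclic reordering of its steps, the Hamiltonian map of Xu, Chen and Campbell (2023), with exact dynamics, has this form with $m=1$. The homogeneous map of Xu and Campbell (2025) takes $z$ constant and omits $u$.

Let $q_0$ have density $f_0$ with respect to $\bar\mu$. The MixFlow of length $N$ is
$$q_N=\frac1N\sum_{t<N}(T_z^t)_*q_0,\qquad \frac{dq_N}{d\bar\mu}=\frac1N\sum_{t<N}f_0\circ T_z^{-t}.\tag{1}$$
If $T_z$ is ergodic, the mean ergodic theorem gives $D_{\rm TV}(q_N,\bar\mu)\to0$ for every such $q_0$. If it is not, conditioning $\bar\mu$ on a nontrivial invariant set gives a $q_0$ that never moves.

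## 3 Frozen Refreshment

### 3.1 Motivation

We want a flow with three properties.

- Homogeneous: the same map is applied at every step.
- Regular: the refresh function can be taken continuous, or differentiable, in a rotating pseudotime.
- Convergent: the map is ergodic whenever $K$ is irreducible.

Without the second property there is a formal solution. One can store an infinite i.i.d. stream in the digits of $u$ and read it with a baker's map (Kakutani, 1951). That pseudotime is discontinuous and exponentially unstable. The rotation in Definition 2 is an isometry with zero entropy.

### 3.2 The Construction

**Definition 3.** For $s>0$, the *refresh field of smoothness $s$* is
$$W(u)=\sum_{k\in\mathbb Z^m\setminus\{0\}}|k|^{-s-m/2}\big(a_k\cos 2\pi k\!\cdot\! u+b_k\sin 2\pi k\!\cdot\! u\big),$$
where the $a_k,b_k$ are independent $N(0,I_D)$ vectors. We write $W^\Lambda$ for the sum restricted to $k\in\Lambda$.

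Almost surely $W$ lies in the Hölder space $C^r$ for every $r<s$ (Kahane, 1985). For $m=1$ and $s=1/2$, each coordinate is a multiple of a Brownian bridge minus its mean. We draw $W$ once, freeze it, and use
$$z(x,u)=z_0(x,u)+\varepsilon W(u).\tag{2}$$
Here $\varepsilon>0$ and the measurable function $z_0$ are arbitrary.

For $n\ge2$, let $\Delta_n=\min_{0<t<n}\operatorname{dist}(t\xi,\mathbb Z^m)$.

**Definition 4.** The step $\xi$ is *admissible* if $1,\xi_1,\dots,\xi_m$ are rationally independent and, for some $\kappa\in(0,1]$,
$$\Delta_n\ge\kappa n^{-1/m}\tag{3}$$
for infinitely many $n$. It is *badly approximable* if (3) holds for all $n\ge2$.

For $m=1$ every irrational is admissible: take $\kappa=1/2$ and let $n$ run over its continued fraction denominators. For general $m$ almost every $\xi$ is admissible. Indeed, for each $n$, (3) fails on a set of measure at most $(2\kappa)^m$, so we can apply Fatou's lemma and let $\kappa\to0$. The vector with $\xi_j=2^{j/(m+1)}$ is badly approximable (Schmidt, 1980, Chapter II).

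### 3.3 Technical Challenges

There are two difficulties. First, $S$ can be discontinuous or chaotic, so we cannot compare nearby trajectories. We work instead with the action of $S$ on functions, which is unitary.

Second, the values $W(u+t\xi)$ are strongly dependent. A run of $n$ of them contains independent noise of variance only about $n^{-2s/m}$ per step. At $s=m/2$ the total does not grow with $n$. We show that an invariant function loses almost no norm when this noise is averaged out, and that a total bounded away from zero then forces the function to ignore $v$.

## 4 Hidden Noise and Dissipation

### 4.1 Operators

On the complex space $\mathcal H=L^2(\mu)$, define
$$Uh=h\circ S,\qquad R_bh(x,v)=h(x,v+b(x)),\qquad Ph(x)=\int h(x,v)\,dv,\qquad Q=I-P,$$
where $b:\mathcal X\to\mathbb R^D$ is measurable. The operators $U$ and $R_b$ are unitary, $P$ is the orthogonal projection onto $L^2(p)$, and
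$$PR_b=R_bP=P,\qquad PUP=KP.\tag{4}$$
Regard $F\in L^2(\bar\mu)$ as a function $u\mapsto F(u)\in\mathcal H$. Then
$$(F\circ T_z^n)(u)=A_0\cdots A_{n-1}F(u+n\xi),\qquad A_t=R_{z(\cdot,\,u+t\xi)}U.\tag{5}$$

### 4.2 Independent Noise in a Frozen Field

The first proposition is a form of local nondeterminism (Pitt, 1978). We prove it by the method of Ingham (1936).

**Proposition 1.** There are $c>0$ and $\rho\in(0,1)$, depending only on $m$ and $s$, with the following property. Let $0<\Delta\le\min(1,\Delta_n)$, and let $\Lambda$ contain every $k$ with $\rho<\Delta|k|<1/\rho$. Then for every $u$,
$$\big(\varepsilon W^\Lambda(u+t\xi)\big)_{t<n}\overset{d}{=}(Y_t+\sigma\zeta_t)_{t<n},\qquad \sigma^2=c\,\varepsilon^2\Delta^{2s}.$$
Here the $\zeta_t$ are i.i.d. $N(0,I_D)$, and $Y$ is an independent Gaussian vector whose law does not depend on $u$.

*Proof.* Let $\psi\ne0$ be smooth, real, even and supported in the open ball of radius $1/2$ in $\mathbb R^m$. Define $\varphi$ by its Fourier transform
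$$\hat\varphi(y)=(|y|^2-\rho^2)(1-\rho^2|y|^2)\,\hat\psi(y)^2 .$$
Then $\varphi$ is a differential operator applied to $\psi*\psi$, so it is smooth and supported in the open unit ball. As $\rho\to0$, we have $\varphi(0)=\int\hat\varphi\to\int|y|^2\hat\psi^2>0$. Fix $\rho<1$ with $\varphi(0)>0$. Since $\hat\varphi\le0$ outside the annulus $\rho<|y|<1/\rho$, there is a constant $C$ with
$$\hat\varphi(y)\le C|y|^{-2s-m}\,\mathbf 1\{\rho<|y|<1/\rho\}.$$

The periodisation of $\varphi(\cdot/\Delta)$ equals $\varphi(0)$ at $0$. It vanishes at $(t-t')\xi$ for distinct $t,t'<n$. For real $\alpha_t$, Poisson summation therefore gives
$$\varphi(0)\sum_t\alpha_t^2=\Delta^m\sum_k\hat\varphi(\Delta k)\Big|\sum_t\alpha_te(t\,k\!\cdot\!\xi)\Big|^2\le C\Delta^{-2s}\sum_{k\in\Lambda}|k|^{-2s-m}\Big|\sum_t\alpha_te(t\,k\!\cdot\!\xi)\Big|^2 .$$
The last sum is the variance of one coordinate of $\sum_t\alpha_tW^\Lambda(u+t\xi)$. The coordinates are independent. With $c=\varphi(0)/C$, the covariance matrix of the vector in the statement therefore dominates $\sigma^2I$. Let $Y$ have the difference as its covariance. ∎

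### 4.3 Dissipation

We say that $K$ has *gap* $\gamma=1-\lambda^2>0$ if $\|Kf\|\le\lambda\|f\|$ for all mean-zero $f\in L^2(p)$. Reversibility is not required. The gap is used only for rates.

**Proposition 2.** Let $B_t=R_{b_t}U$ for arbitrary $b_t$, and let $h_n\in\mathcal H$. For $t<n$ put
$$h_t=\mathbf E_\zeta\big[R_{\sigma\zeta_t}B_t\cdots R_{\sigma\zeta_{n-1}}B_{n-1}h_n\big],\qquad \eta=1-e^{-4\pi^2\sigma^2}\ge\tfrac12\min(1,\sigma^2).$$

(i) We have $\eta\sum_{t<n}\|Qh_t\|^2\le\|h_n\|^2-\|h_0\|^2$.

(ii) If $K$ has gap $\gamma$, $h_n$ has mean zero and $n\ge2$, then $\|h_0\|\le e^{-n\eta\gamma/60}\|h_n\|$.

*Proof.* By independence, $h_t=GB_th_{t+1}$ with $G=\mathbf E R_{\sigma\zeta_0}$. The operator $G$ multiplies the $j$-th Fourier coefficient in $v$ by $e^{-2\pi^2\sigma^2|j|^2}$. Hence
$$\|h_{t+1}\|^2-\|h_t\|^2\ge\eta\|QB_th_{t+1}\|^2\ge\eta\|Qh_t\|^2.\tag{6}$$
Summing over $t$ proves (i).

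For (ii), let $h$ have mean zero and let $B=R_bU$. By (4),
$$\|QBPh\|^2=\|Ph\|^2-\|KPh\|^2\ge\gamma\|Ph\|^2.$$
It follows that
$$\sqrt\gamma\,\|h\|\le\|QBPh\|+\|Qh\|\le\|QBh\|+2\|Qh\|,$$
and so $\gamma\|h\|^2\le5(\|QBh\|^2+\|Qh\|^2)$. Every $h_t$ has mean zero. Applying (6) at $t$ and $t-1$ gives
$$\|h_{t+1}\|^2-\|h_{t-1}\|^2\ge\eta\big(\|Qh_t\|^2+\|QB_{t-1}h_t\|^2\big)\ge\frac{\eta\gamma}5\|h_t\|^2\ge\frac{\eta\gamma}5\|h_{t-1}\|^2 .$$
Use this $\lfloor n/2\rfloor\ge n/3$ times, with $1+\eta\gamma/5\ge e^{\eta\gamma/10}$. ∎

## 5 Ergodic MixFlows

### 5.1 Ergodicity

Consider the following condition.

**(E)** If $f\in L^2(p)$ and $Kf=e(k\cdot\xi)f$ for some $k\in\mathbb Z^m$, then $f$ is constant.

**Theorem 1 (Ergodicity of Frozen Refreshment).** Let $\xi$ be admissible, let $0<s\le m/2$, and let $z$ be given by (2).

(a) If (E) holds, then $T_z$ is ergodic for almost every $W$. For each such $W$, $D_{\rm TV}(q_N,\bar\mu)\to0$ for all $q_0\ll\bar\mu$.

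(b) If (E) fails, no refresh function makes the map ergodic.

(c) Every irreducible kernel satisfies (E).

Thus Brownian refreshment works with the usual scalar pseudotime and every irrational step. A $C^r$ perturbation works once $m>2r$.

*Proof of (a).* Let $F(W,u)$ be an $\mathcal H$-valued function that is invariant, meaning that
$$F(W,u)=R_{z(\cdot,u)}U\,F(W,u+\xi)\quad\text{almost surely}.\tag{7}$$
Here $u$ is uniform and independent of $W$. For a random element $h$ of $\mathcal H$, write $\|h\|_*^2=\mathbf E\|h\|^2$, and assume $\|F\|_*\le1$. We show that $F$ depends on $W$ alone.

*Step 1: approximation by low frequencies.* Fix $\delta>0$. Let $F'$ be the conditional expectation of $F$ given $u$ and the coefficients $a_k,b_k$ with $|k|\le M$. By martingale convergence, $\|F-F'\|_*\le\delta$ for some $M$. Write $F_t$ and $F'_t$ for the values at pseudotime $u+t\xi$. Since $u+t\xi$ is uniform, $\|F_t-F_t'\|_*\le\delta$ for every $t$. Iterating (7) and using unitarity gives
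$$\|F'_t-A_t\cdots A_{n-1}F'_n\|_*\le2\delta\qquad(0\le t<n).\tag{8}$$
This bound does not grow with $n$.

*Step 2: averaging the hidden noise.* Choose $n$ satisfying (3) so large that $\Delta=\kappa n^{-1/m}$ has $\rho/\Delta>M$. Put $\Lambda=\{k:|k|>M\}$.

The left side of (8) depends only on the joint law of $u$, the low coefficients and the vector $(\varepsilon W^\Lambda(u+t\xi))_{t<n}$. By Proposition 1, we may replace this vector by $(Y_t+\sigma\zeta_t)_{t<n}$, independent of the other two. Then $A_t=R_{\sigma\zeta_t}B_t$, where $B_t$ has the form in Proposition 2. Neither $B_t$ nor any $F'_t$ depends on $\zeta$.

Define $h_t$ as in Proposition 2, with $h_n=F'_n$. By (8) and Jensen's inequality, $\|F'_t-h_t\|_*\le2\delta$. Since $\|F'_n\|_*=\|F'_0\|_*\le1$, we obtain
$$\|h_n\|_*^2-\|h_0\|_*^2\le4\delta,\qquad \|Qh_t\|_*\ge\|QF\|_*-3\delta .$$
Taking expectations in Proposition 2(i) gives
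$$n\eta\,\big(\|QF\|_*-3\delta\big)_+^2\le4\delta .$$
Because $s\le m/2$,
$$n\eta\ge\tfrac12\min\big(n,\;c\varepsilon^2\kappa^{2s}n^{1-2s/m}\big)\ge\tfrac12\min(1,c\varepsilon^2\kappa^{2s}).$$
The last quantity is positive and does not depend on $\delta$. Letting $\delta\to0$ yields $QF=0$.

*Step 3: the remaining variables.* Now $F=PF$. Applying $P$ to (7) and using (4) gives $F(W,u)=KF(W,u+\xi)$. The Fourier coefficients in $u$ therefore satisfy $K\hat F_k=e(-k\cdot\xi)\hat F_k$. By (E), each $\hat F_k$ is constant in $x$. For $k\ne0$ we have $e(-k\cdot\xi)\neq1$, so $\hat F_k=0$. Thus $F$ depends on $W$ alone.

*Step 4: almost every field.* Let $g$ range over a countable dense subset of $L^2(\bar\mu)$. Apply Birkhoff's theorem to the measure preserving map that fixes $W$ and acts by $T_z$ on $(x,v,u)$. The limit of the averages of $g$ is square integrable and satisfies (7), so it depends on $W$ alone. Its integral against $\bar\mu$ is $\int g\,d\bar\mu$. Hence, for almost every $W$, the projection onto $T_z$-invariant functions sends every $g$ in the dense set to a constant. So $T_z$ is ergodic.

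*Proof of (b) and (c).* Suppose $Kf=wf$ with $w=e(k\cdot\xi)$. Then $\|PUf\|=\|f\|=\|Uf\|$, so $Uf=wf$. The function $f(x)e(-k\cdot u)$ is therefore invariant under $T_z$ for every $z$. This proves (b).

The identity $Uf=wf$ also shows that the stationary chain satisfies $f(X_n)=w^nf(X_0)$ almost surely. So there is an $x$ from which the chain never leaves the set where $f\in\{w^nf(x):n\ge0\}$. If $K$ is irreducible, this set has full measure. For $k=0$, this says that $f$ is constant. For $k\ne0$, the law of $f$ is purely atomic and invariant under multiplication by $w$, which is not a root of unity. A nonzero atom would give infinitely many atoms of equal mass, so $f=0$. ∎

### 5.2 The Smoothness Threshold

Take $p=N(0,1)$ with Gaussian momentum, and let $S$ be exact Hamiltonian dynamics for a quarter period. Then $K$ returns an independent sample of $p$ in one step.

**Theorem 2 (Sharpness of the Threshold).** For this $S$ and almost every $\xi$, the map $T_z$ is almost surely not ergodic when $z_0$ is constant and $s>m/2$. It is also not ergodic for any $C^\infty$ refresh function $z:\mathbb T^m\to\mathbb R$, including every constant.

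*Proof.* In CDF coordinates $y\in\mathbb T^2$, $S$ is the linear map $J(y_1,y_2)=(y_2,-y_1)$, with eigenvalues $\pm i$. Put $d_k=\min_\pm|e(k\cdot\xi)\pm i|$. We claim that for almost every $\xi$,
$$\sum_{k\ne0}|k|^{-a}d_k^{-2}<\infty\qquad\text{for all }a>2m.\tag{9}$$
It suffices to treat one rational $a$. Choose $r\in(m/a,1/2)$. The $r$-th power of the sum is at most $\sum_k|k|^{-ar}d_k^{-2r}$. This has a finite integral over $\xi$, because $k\cdot\xi$ is uniform, $2r<1$ and $ar>m$.

We have $\mathbf E|\hat W_k|^2=|k|^{-2s-m}$ and $2s+m>2m$. So in both cases of the theorem, (9) gives $\sum_k|\hat z_k|^2d_k^{-2}<\infty$, almost surely in the first case. The coefficients
$$\hat\psi_k=\big(e(k\cdot\xi)I-J\big)^{-1}J\,(0,\hat z_k)$$
then define a function $\psi\in L^2(\mathbb T^m;\mathbb R^2)$ with $\psi(u+\xi)=J\big(\psi(u)+(0,z(u))\big)$. The variable $y'=y-\psi(u)$ evolves by $y'\mapsto Jy'$. Hence $\cos2\pi y_1'+\cos2\pi y_2'$ is a nonconstant invariant function. ∎

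### 5.3 Convergence Rate

**Theorem 3 (Monte Carlo Rate).** Let $K$ have gap $\gamma$, let $\xi$ be badly approximable, and let $z$ be given by (2) with $\beta=1-2s/m>0$. If the pseudotime is uniform under $q_0$, then
$$\mathbf E\,\chi^2(q_N\|\bar\mu)\le\frac CN\Big(\frac1\gamma+\frac1{(\gamma\varepsilon^2)^{1/\beta}}\Big)\chi^2(q_0\|\bar\mu),$$
where $C$ depends only on $m$, $s$ and $\kappa$. The bound also holds if $W$ is truncated to the $O(N)$ frequencies with $|k|\le N^{1/m}/(\rho\kappa)$.

*Proof.* Let $g=f_0-1$, which we may assume is square integrable. Then $g(u)\in\mathcal H$ has mean zero for almost every $u$. By (1),
$$\chi^2(q_N\|\bar\mu)=\frac1{N^2}\sum_{t,t'<N}\big\langle g,\;g\circ T_z^{|t-t'|}\big\rangle .$$
For a lag $2\le n<N$, apply Proposition 1 with $\Delta=\kappa n^{-1/m}$. The required frequencies are present even after truncation. Substitute into (5), condition on $u$ and $Y$, and apply Proposition 2(ii) with $h_n=g(u+n\xi)$. Cauchy–Schwarz gives
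$$\big|\mathbf E\langle g,g\circ T_z^n\rangle\big|\le\exp\Big(-\frac\gamma{120}\min\{n,\;c\varepsilon^2\kappa^{2s}n^\beta\}\Big)\|g\|^2 .$$
The sum of the exponential factors over $n\ge2$ is at most
$$120/\gamma+\Gamma(1+1/\beta)\,(c\gamma\varepsilon^2\kappa^{2s}/120)^{-1/\beta}.$$
The terms with lag $0$ or $1$ are each at most $\|g\|^2$, and every lag occurs at most $2N$ times. ∎

**Remark.** For $\varepsilon\ge\gamma^{-s/m}$ the factor is $O(1/(\gamma N))$, the same order as for independent uniform shifts. The dependence on $N$ cannot be improved uniformly over $q_0$ by any measure preserving map. The terms in (1) are nonnegative, so $1+\chi^2(q_N\|\bar\mu)\ge(1+\chi^2(q_0\|\bar\mu))/N$.

### 5.4 Logarithmic Storage

The truncated field has $O(N)$ coefficients. If the length is fixed in advance and a step function is allowed, $O(\log N)$ stored vectors give nearly the same rate.

Let $L\ge2$, $N=L^d$, $m=1$ and $\xi=1/N$. Label each nonzero $a\in\mathbb Z/N$ by the position and value $\ell(a)$ of its lowest nonzero digit in base $L$, and give $0$ its own label. For each label, draw independent uniform $\Theta_\ell,\Theta'_\ell\in\mathbb T^D$. This requires at most $2Ld$ vectors. Set
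$$z(u)=\Theta'_{\ell(a)}+\Theta_{\ell(a+1)}\qquad\text{for }u\in[a/N,(a+1)/N).$$

**Theorem 4 (Convergence with Few Shifts).** Let $K$ have gap $1-\lambda^2$, put $\tau=(1+\lambda)/(1-\lambda)$, and suppose that $f_0$ depends only on $x$. Then
$$\mathbf E\,\chi^2(q_N\|\bar\mu)\le49\,L\,N^{-1+\log_L\tau}\,\chi^2(q_0\|\bar\mu).$$

*Proof.* Put $g=f_0-1$ and $V_a=R_{\Theta_{\ell(a)}}UR_{\Theta'_{\ell(a)}}$. Composing (1) with $T_z^{N-1}$ shows that $\chi^2(q_N\|\bar\mu)=N^{-2}\|\sum_{t<N}g\circ T_z^t\|^2$. Shifts fix $g$, so for $u$ in the $a$-th interval, (5) becomes
$$(g\circ T_z^t)(u)=R_{\Theta'_{\ell(a)}}V_{a+1}\cdots V_{a+t}\,g .$$

Let $\Sigma_j=\sum_{t<L^j}V_1\cdots V_t\,g$ and $\Pi_j=V_1\cdots V_{L^j-1}$. Since $\ell(iL^j+t)=\ell(t)$ for $0<t<L^j$,
$$\Sigma_{j+1}=\sum_{i<L}(\Pi_jV_{L^j})(\Pi_jV_{2L^j})\cdots(\Pi_jV_{iL^j})\,\Sigma_j\qquad(j<d).$$
The operators $V_{iL^j}$, $0<i<L$, are independent of each other and of $(\Pi_j,\Sigma_j)$. Each has mean $PUP$, whose norm on mean-zero functions is at most $\lambda$. Given $(\Pi_j,\Sigma_j)$, the expected inner product of terms $i$ and $i'$ is therefore at most $\lambda^{|i-i'|}\|\Sigma_j\|^2$. By induction, $\mathbf E\|\Sigma_j\|^2\le(L\tau)^j\|g\|^2$.

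The integers $a,\dots,a+N-1$ split into blocks $[iL^j,(i+1)L^j)$ with $j<d$, with at most $2L$ blocks of each length. Each block contributes a unitary image of $\Sigma_j$. By Minkowski's inequality, the root mean square norm of the whole sum is at most
$$2L\sum_{j<d}(L\tau)^{j/2}\|g\|\le7L(L\tau)^{(d-1)/2}\|g\|.$$
Square this bound and divide by $N^2$. ∎

## 6 Constant Refreshment on Finite Spaces

### 6.1 Definition

Let $\mathcal X$ be finite, $p>0$ and $D=1$. We call $S$ an *interval reparameterisation* if $\mathcal X\times[0,1)$ splits into finitely many half-open intervals, each of which $S$ maps by an increasing affine map onto an interval. The sampler with constant shift $\theta$ is
$$T_\theta(x,v)=S(x,v+\theta).$$

Murray and Elliott (2012, Section 4.2) construct such an $S$ for every $p$-invariant $K$. It maps an interval of length $K(x,y)$ over $x$ onto an interval of length $p(x)K(x,y)/p(y)$ over $y$. Their algorithm with a constant stream is exactly $T_\theta$. A cycle of several kernels is covered by adding the position in the cycle to the state.

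### 6.2 Ergodicity and Convergence

A *translation surface* is a connected finite union of plane polygons whose sides are glued in pairs by translations. A *saddle connection* is a straight segment between vertices. A direction is *uniquely ergodic* if normalised area is the only invariant probability measure of the straight-line flow. In such a direction, if there is no saddle connection, time averages of continuous functions converge uniformly over the trajectories that avoid the vertices. Only countably many directions contain a saddle connection. See Masur and Tabachnikov (2002) for background.

We use four published results. For flat tori, the first three are classical.

- **(T1)** On every translation surface, almost every direction is uniquely ergodic (Kerckhoff, Masur and Smillie, 1986). The exceptions have Hausdorff dimension at most $1/2$ (Masur, 1992).
- **(T2)** On a square-tiled surface, every direction of irrational slope is uniquely ergodic (Veech, 1989; Gutkin and Judge, 2000).
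- **(T3)** On every translation surface there is $\alpha>0$ such that, in almost every direction, averages of a smooth function over time $t$ differ from its mean by $O(t^{-\alpha})$. The bound is uniform over trajectories that avoid the vertices (Athreya and Forni, 2008).
- **(T4)** For two unit square tori glued crosswise along a horizontal slit of Diophantine length, the nonergodic directions have Hausdorff dimension $1/2$ (Cheung, 2003).

**Theorem 5 (Ergodicity of Constant Refreshment).** Let $S$ be an interval reparameterisation of an irreducible kernel.

(a) For all $\theta$ outside a set of Hausdorff dimension at most $1/2$, $T_\theta$ is ergodic, and from every starting point the frequency of each state $x$ converges to $p(x)$.

(b) If $p$ and the interval endpoints are rational, these conclusions hold for every irrational $\theta$.

(c) There is $\alpha>0$ such that, for almost every $\theta$, the frequencies after $N$ steps have error $O(N^{-\alpha})$.

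(d) The dimension $1/2$ is attained by the Murray–Elliott sampler for the two-state chain that flips with probability $\sqrt2-1$.

*Proof.* For each $x$, take a square of side $p(x)$ and glue its vertical sides to form a cylinder $C_x$. Whenever $S(x,v)=(y,v')$, glue the point at position $p(x)v$ on the top of $C_x$ to the point at position $p(y)v'$ on the bottom of $C_y$. Since $S$ preserves $\mu$, its slope there is $p(x)/p(y)$. Each interval is therefore glued by a translation. Irreducibility makes the result connected, so it is a translation surface. It does not depend on $\theta$.

Flow with velocity $(\theta,1)$. The height of $C_x$ equals its circumference, so a trajectory that enters at relative position $v$ leaves at relative position $v+\theta$. Thus $T_\theta$ is the first return map of the flow to the bottoms of the cylinders. A nontrivial invariant set of $T_\theta$ would sweep out a nontrivial invariant set of the flow. Hence $T_\theta$ is ergodic whenever the direction is uniquely ergodic.

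To count visits, take a smooth function $f_x$ that is supported inside $C_x$, depends only on the height, and has integral one over the height. Its integral along a trajectory equals the number of visits to $x$, up to a bounded error. Its area integral is $p(x)$. In a uniquely ergodic direction without saddle connections, the number of visits to $x$ by time $t$ is therefore
$$t\,p(x)\Big/\sum_yp(y)^2+o(t).$$
Dividing by the sum over $x$ gives the frequency $p(x)$. Under (T3), the error $o(t)$ becomes $O(t^{1-\alpha})$, where we may take $\alpha<1$.

These estimates are uniform over the trajectories that avoid the vertices, which exclude only countably many starting points. The first $N$ states of any orbit are shared by all starting points slightly to its right, so the estimates hold for every starting point. Now (T1) gives (a), and (T3) gives (c).

In case (b), a rescaling makes all lengths and gluing offsets integers. The surface is then square-tiled and has no saddle connection of irrational slope, so (T2) applies.

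For (d), put $a=\sqrt2-1$ and rotate the circle over the first state by $a$. This commutes with the shift and turns $S$ into
$$(x,v)\mapsto\big(x+\mathbf 1_{[0,a)}(v)\bmod2,\;v\big).$$
This gives the skew product studied by Veech (1969). Its surface is the one in (T4), with slit length $a$. ∎

### 6.3 Comparison with MAD Mix

MAD Mix (Diluvi et al., 2024) is a deterministic Gibbs sweep for a discrete vector $x=(x_1,\dots,x_M)$. It keeps one register $w_i\in[0,1)$ per coordinate. To update coordinate $i$, it forms
$$v=\sum_{y<x_i}p(y\mid x_{-i})+w_i\,p(x_i\mid x_{-i}),\tag{10}$$
adds $\theta$ modulo one, and decodes a new pair $(x_i,w_i)$ from the result.

**Proposition 3.** Let $p$ have finite support.

(a) If three consecutively updated coordinates are i.i.d. given the others, the MAD map is not ergodic for any $\theta$.

(b) Replace all the registers by one shared register. If the support of $p$ is connected under changes of one coordinate, the sweep is ergodic for all $\theta$ outside a set of Hausdorff dimension at most $1/2$. If $p$ is also rational, it is ergodic for every irrational $\theta$.

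Part (a) covers, for example, the Ising model on a star with three identical leaves.

*Proof.* (a) Given the other coordinates, (10) is the same increasing function of $x_i+w_i$ for each of the three. Rotating all three values by $\theta$ preserves their cyclic order. The other updates do not change the three numbers $x_i+w_i$. Their cyclic order is therefore invariant, and by exchangeability each order has probability $1/2$.

(b) Take the pairs $(i,x_{-i})$ of positive probability as states, with weights $p(x_{-i})/M$. Let $S$ decode $v$ for coordinate $i$ and encode the result for coordinate $i+1$ modulo $M$. This is an interval reparameterisation.

Each configuration links its $M$ states in a cycle, and configurations that differ in one coordinate share a state. The transition graph is thus connected. A connected finite chain with a positive stationary law is irreducible, so Theorem 5 applies. The sweep is the first return map of $T_\theta$ to $\{i=1\}$, and a first return map of an ergodic map is ergodic. ∎

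### 6.4 Comparison Overview

| Method | One map | State space | Convergence from irreducibility |
|---|---|---|---|
| Smooth or constant refresh | Yes | General | Can fail (Theorem 2) |
| MAD Mix | Yes | Discrete | Can fail (Proposition 3) |
| Cached random maps | No | General | Yes (Xu and Campbell, 2025) |
| Frozen field, $s\le m/2$ | Yes | General | Almost surely (Theorem 1) |
| Constant shift, one register | Yes | Finite | For almost every shift (Theorem 5) |

## 7 Related Works

The closest work is Xu and Campbell (2025). They prove total variation convergence under irreducibility for flows built from i.i.d. random maps, and leave the ergodicity of a single map open. Theorem 1 obtains it under the same hypothesis. Their flows of length $N$ cache $N$ random shifts, while Theorem 4 needs $O(\log N)$ when the kernel has a gap. Neklyudov et al. (2021) prove ergodicity of a continuous-time deterministic Gibbs sampler in two dimensions.

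Markov chain quasi-Monte Carlo drives an ordinary sampler with a highly equidistributed sequence (Owen and Tribble, 2005; Chen, Dick and Owen, 2011; Dick, Rudolf and Zhu, 2016). Herded Gibbs (Bornn et al., 2013) keeps a weight for each conditioning state. These methods do not supply the invertible target-preserving map needed in (1).

In ergodic theory, $T_z$ is a skew product over a rotation. The obstruction in Theorem 2 is the classical coboundary obstruction (Anzai, 1951). Category arguments give ergodic skew products under topological hypotheses on the fibre maps (Glasner and Weiss, 1979). Theorem 1 treats an arbitrary measurable $S$ and an explicit law on refresh functions. Chulaevsky and Sodin (2020) use the residual randomness of a Gaussian field along a rotation orbit to prove Anderson localisation. The recursive reuse of shifts in Theorem 4 is in the spirit of Nisan's (1992) generator. In Section 6, the results on surfaces are those of the cited authors, and our contribution is the reduction from samplers to surfaces.

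## 8 Summary

Every MixFlow map built from an irreducible kernel becomes ergodic after almost every frozen perturbation of smoothness at most $m/2$, however small, and this threshold is exact. On finite spaces, almost every constant shift of one register suffices.

The results assume exact arithmetic and exact measure preservation, so leapfrog steps need a Metropolis correction. The rate in Theorem 5 depends on the chain. We do not decide ergodicity for a given unperturbed smooth refresh function on a given continuous target. Theorem 2 shows that irreducibility cannot guarantee it.
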